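# Where the Episode Meets the Gaps: A Union-Bound Proof for Multi-Objective Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheebaelhamd, Viano, Cevher and Vernade showed that Multi-Output Augmented Behavioral Cloning (MA-BC) learns nearly Pareto-optimal policies from several experts, with the states on which the experts agree learned at the pooled sample rate. We give a short, self-contained proof of this theorem, with the same hypotheses and constants. The learner's loss is controlled by the probability that two independent random sets meet: the states visited in one expert episode, and the states that the data fail to label. One union bound then gives both terms of the rate. The equality cases of this argument also yield a much simpler proof of the matching lower bound, and show that the constant $1/e$ in the upper bound cannot be reduced.

## 1 Introduction

Experts with different priorities often act alike in most situations. A learner who imitates them would like to share their demonstrations where they agree without blending their behavior where they differ. Sheebaelhamd et al. [1] study this problem in Multi-Objective Markov Decision Processes (MOMDPs). Their main theorem bounds the distance from each output of their algorithm, MA-BC, to the Pareto front.

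Their proof follows the usual route for behavioral cloning [2, 3]. It starts from a reduction of return error to classification error, used there without proof, and splits that error into two sums. The first sum is handled with an auxiliary policy, a change of measure, and Jensen's inequality to compare the data with an i.i.d. sample from a mixture. Each sum then receives its own missing-mass estimate. The matching lower bound is considerably longer and uses three recurrent blocks with nonlinear value functions. This suggests a question:

> *Does a single estimate explain both terms of the rate, and why they cannot be improved?*

We show that one does. Let $V$ be the set of states visited by a randomly stopped expert episode, and let $U$ be the set of states for which the learner has no reliable label. The learner reproduces the episode unless these sets meet. Since they are independent,

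$$
(1-\gamma)\cdot\text{expected error}\;\le\;\mathbb P(V\cap U\neq\emptyset)\;\le\;\sum_x \mathbb P(x\in V)\,\mathbb P(x\in U).
$$

Each factor in the sum has a one-line bound, and these bounds have the same form at every state.

**Contributions and outline.** Section 2 fixes the model. Section 3 states the main theorem of [1], its lower bound, and the sharpness of the constant. The first two results belong to [1], and our contribution is their proofs. The proof of the main theorem imports no reduction and needs no auxiliary policy, mixture comparison or second missing-mass estimate. The proof of the lower bound needs no resets or Bellman equations. The elementary tools we use are classical and are credited in Appendix A. Appendix B contains the complete proofs, which rely on no cited result.

## 2 Preliminaries

We use the model and notation of [1].

### 2.1 Multi-Objective Markov Decision Processes

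**Setup.** An MOMDP has a finite state space $\mathcal X$, a discrete action space $\mathcal A$, a transition kernel, an initial distribution, a discount $\gamma\in[0,1)$ and a reward $r:\mathcal X\times\mathcal A\to[0,1]^d$. A stationary policy $\pi$ has return and occupancy measure

$$
J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t r(X_t,A_t),\qquad
\mu^\pi(x,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(X_t=x,A_t=a).
$$

The state marginal of $\mu^\pi$ is $\nu^\pi$.

**Solution concept.** A vector *dominates* another if it is at least as large in every coordinate and larger in some coordinate. A policy is on the *Pareto front* (PF) if no stationary policy's return dominates its own. A random policy $\hat\pi$ is *$\varepsilon$-PF* if no stationary policy's return dominates $\mathbb E J(\hat\pi)+\varepsilon\mathbf 1$.

### 2.2 Imitation Learning in MOMDPs

There are $L$ deterministic PF experts $\pi_1,\dots,\pi_L$. Dataset $\mathcal D_\ell$ consists of $N_\ell\ge1$ samples from $\mu^{\pi_\ell}$, and all $N=\sum_\ell N_\ell$ samples are independent. The learner knows neither the rewards nor the dynamics.

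Let $\mathcal X_{\rm common}$ be the set of states at which all experts choose the same action. Define

$$
\nu^{\rm data}=\frac1N\sum_{j=1}^L N_j\nu^{\pi_j},\qquad
C_{\pi_\ell}=\max_{x\in\mathcal X_{\rm common}:\ \nu^{\rm data}(x)>0}\frac{\nu^{\pi_\ell}(x)}{\nu^{\rm data}(x)},
$$

where an empty maximum is zero.

## 3 Multi-Output Augmented Behavioral Cloning (MA-BC)

> **Algorithm 1: MA-BC [1]**
>
> 1. Mark every state that appears in two datasets with different actions.
> 2. Let $\mathcal D_{\rm common}$ consist of all samples at unmarked states.
> 3. For each $\ell$, output a stationary policy $\hat\pi_\ell$ maximizing $\sum_{(x,a)\in\mathcal D_{\rm common}\cup\mathcal D_\ell}\log\pi(a\mid x)$.

Ties may be broken arbitrarily. The following is the main theorem of [1], which we prove in Appendix B.1.

**Theorem 3.1** ([1, Theorem 3.1]). *For every $\ell$, the output $\hat\pi_\ell$ satisfies $\mathbb E\|J(\pi_\ell)-J(\hat\pi_\ell)\|_\infty\le\varepsilon_\ell$ and is $\varepsilon_\ell$-PF, where*

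$$
\varepsilon_\ell=C_{\pi_\ell}\frac{|\mathcal X_{\rm common}|}{e(1-\gamma)^2N}+\frac{|\mathcal X\setminus\mathcal X_{\rm common}|}{e(1-\gamma)^2N_\ell}.
$$

**On the role of pooling.** The proof charges each state the ratio $\nu^{\pi_\ell}(x)/m(x)$, where $m(x)$ is the expected number of reliable labels at $x$. Pooling enters only by increasing $m(x)$ at common states. The coefficient $C_{\pi_\ell}$ appears at the very end, when the ratios at those states are replaced by their maximum.

**Is the union bound wasteful?** The comparison of episodes loses nothing if an episode meets at most one uncertain state, never returns to it, and forfeits all further reward after a mistake there. These conditions describe a hard instance, which we use in Appendix B.2 to reprove the lower bound of [1].

As in [1], this bound concerns offline *expert-indexed* algorithms. The instance starts at a root state where expert $j$ plays a known action $a_j$, and the $j$-th output is required to play $a_j$ there.

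**Theorem 3.2** ([1, Theorem 3.2], with an explicit constant). *Fix $\gamma\in[1/2,1)$, $N_1,N_2\ge1$, $p_1,p_2\in(0,1/2]$, $\ell\in\{1,2\}$ and integers $S,K\ge3$. For every offline expert-indexed algorithm, there is a two-objective MOMDP with two deterministic PF experts such that*

$$
|\mathcal X_{\rm common}|=S,\qquad |\mathcal X\setminus\mathcal X_{\rm common}|=K,\qquad C_{\pi_\ell}=\frac{Np_\ell}{N_1p_1+N_2p_2},
$$

*and $\hat\pi_\ell$ is $\varepsilon$-PF only if*

$$
\varepsilon\ge\frac1{24}\left(\min\left\{\frac{p_\ell}{1-\gamma},\frac{C_{\pi_\ell}S}{(1-\gamma)^2N}\right\}+\min\left\{\frac{1-p_\ell}{1-\gamma},\frac{K}{(1-\gamma)^2N_\ell}\right\}\right).
$$

The same instance gives a conclusion that is not in [1].

**Proposition 3.3.** *Theorem 3.1 becomes false if $1/e$ is replaced by any smaller universal constant.*

## 4 Conclusions

The guarantee for MA-BC is a union bound on the intersection of two independent random sets. An instance with one risky decision per episode makes this bound asymptotically exact. Our argument uses determinism of the experts to conclude that one reliable label settles a state. It would be interesting to find an equally direct argument for stochastic experts.

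## Appendix A: Related Work

The closest work is [1], which introduced the model, the algorithm and both theorems. We know of no other proof of either theorem. We keep its observation about which samples determine the learner's action, and its final passage from return error to the Pareto front.

**Upper bounds.** Comparing two policies up to the first unknown state is a standard device. It appears in [4], underlies the reduction of [2], and is used by Rajaraman et al. [3] to analyze stochastic experts without that reduction. Foster et al. [5] also analyze behavioral cloning through whole trajectories. Viewing discounting as random stopping is textbook material [6]. Inequality (1) below is the estimate behind the missing-mass bound of [7], written for samples that need not be identically distributed. Our simplification consists in combining these facts state by state.

**Lower bounds.** The instance in [1] adapts the reset construction of [3]. A single-objective discounted lower bound with quadratic horizon dependence appears in [8]. We retain from [1] the root that routes experts to common and private blocks. Inside the blocks we use one choice between a good and a bad absorbing state, as in the three-state example of Xu et al. [9]. Assigning random labels to rare points is the classical lower-bound method of Vapnik and Chervonenkis, in which the factor $1/e$ also arises; see [10, Chapter 14].

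## Appendix B: Omitted Proofs

### B.1 Proof of Theorem 3.1

Fix $\ell$ and write $\pi=\pi_\ell$, $\hat\pi=\hat\pi_\ell$ and $\nu=\nu^{\pi_\ell}$.

**The unlabeled states.** Call a sample at $x$ a *witness* for $x$ if it belongs to $\mathcal D_\ell$ or if $x\in\mathcal X_{\rm common}$. Let $U$ be the set of states with no witness. A witness carries the action $\pi(x)$ and stays in the training set of $\hat\pi$. Any sample at $x$ with a different action comes from another expert and conflicts with the witness, so it is discarded. Hence $\hat\pi=\pi$ outside $U$.

The expected number $m(x)$ of witnesses is $N\nu^{\rm data}(x)$ on $\mathcal X_{\rm common}$ and $N_\ell\nu(x)$ elsewhere. Let $u_s$ be the probability that sample $s$ is a witness for $x$. If $\nu(x)>0$, then $m(x)>0$, and $y\le e^{y-1}$ gives

$$
\mathbb P(x\in U)=\prod_s(1-u_s)\le e^{-m(x)}\le\frac1{e\,m(x)}.\tag{1}
$$

**The visited states.** An *episode* runs a policy and stops after each action with probability $1-\gamma$. Its last state-action pair is distributed as the occupancy measure, so its expected last reward is $(1-\gamma)$ times the return. Let $V$ be the set of states visited by an episode of $\pi$, drawn independently of the data and the learner. An episode that reaches $x$ stops at that first visit with probability $1-\gamma$, so

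$$
(1-\gamma)\,\mathbb P(x\in V)\le\nu(x).\tag{2}
$$

**The union bound.** Given the data and $\hat\pi$, each episode that avoids $U$ has the same probability under $\pi$ and $\hat\pi$. The remaining episodes therefore have the same total probability under both policies, and their last rewards lie in $[0,1]^d$. Averaging over the data and $\hat\pi$, and using (1) and (2),

$$
\begin{aligned}
(1-\gamma)\,\mathbb E\|J(\pi)-J(\hat\pi)\|_\infty
&\le\mathbb P(V\cap U\ne\emptyset)\\
&\le\sum_x\mathbb P(x\in V)\,\mathbb P(x\in U)
\le\frac1{e(1-\gamma)}\sum_{x:\,\nu(x)>0}\frac{\nu(x)}{m(x)}.
\end{aligned}
$$

The ratio $\nu(x)/m(x)$ is at most $C_{\pi_\ell}/N$ on $\mathcal X_{\rm common}$ and equals $1/N_\ell$ elsewhere. This proves the error bound.

In particular, $\mathbb E J(\hat\pi)+\varepsilon_\ell\mathbf 1\ge J(\pi)$ coordinatewise. A return that dominated the left side would dominate $J(\pi)$, which is impossible because $\pi$ is PF. ∎

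### B.2 Proof of Theorem 3.2

**Proof intuition.** Let each uncertain state be reachable only at time 1. A mistake there costs $\gamma/(1-\gamma)$, while an occupancy sample records time 1 with probability only $\gamma(1-\gamma)$. These two facts supply both horizon factors, so resets are unnecessary in this sampling model. The loss is then exactly linear in the learner's mistakes.

**Construction of the MOMDP.** By symmetry, take $\ell=1$. Let $\mathcal A$ be finite and contain $a_1$ and $a_2$. There is a root, an absorbing trap with reward $(0,0)$, and two blocks $b\in\{\mathrm c,\mathrm d\}$. Block $b$ has $k_b$ *test* states and an absorbing goal $g_b$ with reward $(1,1)$. Set

$$
(k_{\rm c},w_{\rm c},n_{\rm c})=\Big(S-2,\ p_1,\ N_1+\frac{p_2}{p_1}N_2\Big),\qquad
(k_{\rm d},w_{\rm d},n_{\rm d})=(K-2,\ 1-p_1,\ N_1).
$$

For a number $q_b\in(0,w_b/k_b]$ chosen later, let $\rho_b$ put mass $q_b/w_b$ on each test in block $b$ and the remaining mass on $g_b$.

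- At the root, $a_1$ pays $(1,0)$ and draws the next state from $p_1\rho_{\rm c}+(1-p_1)\rho_{\rm d}$. Every other action pays $(0,1)$ and draws it from $p_2\rho_{\rm c}+(1-p_2)\delta_{g_{\rm d}}$.
- At a test $x$, a secret action $\theta_x$ pays $(1,1)$ and leads to the block's goal. Every other action pays $(0,0)$ and leads to the trap.

Expert $j$ plays $a_j$ at the root and at $g_{\rm d}$, and plays $a_1$ at $g_{\rm c}$ and at the trap. Expert 1 plays $\theta_x$ at every test. Expert 2 plays $\theta_x$ at the tests of block $\mathrm c$. It plays some other action at the tests of block $\mathrm d$, which it never reaches.

**Step 1: the instance has the stated parameters.** Both experts attain the largest possible value of $J_1+J_2$, namely $1+2\gamma/(1-\gamma)$, so both are PF. The common states are block $\mathrm c$ and the trap, which gives the cardinalities $S$ and $K$. On these states $\nu^{\pi_2}=(p_2/p_1)\nu^{\pi_1}$, so $C_{\pi_1}=N/n_{\rm c}$, as claimed. With $U$ and $m$ as in Appendix B.1, a test $x$ in block $b$ satisfies

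$$
\nu^{\pi_1}(x)=\gamma(1-\gamma)q_b,\qquad m(x)=n_b\gamma(1-\gamma)q_b.
$$

**Step 2: unseen tests force a loss.** Since $\hat\pi_1$ plays $a_1$ at the root, both coordinates of $J(\pi_1)-\mathbb E J(\hat\pi_1)$ equal

$$
\Delta(\theta)=\frac{\gamma}{1-\gamma}\sum_b\ \sum_{x\text{ test in }b}q_b\,\mathbb E\big[1-\hat\pi_1(\theta_x\mid x)\big].
$$

Thus $\hat\pi_1$ is $\varepsilon$-PF only if $\varepsilon\ge\Delta(\theta)$.

Draw the secrets independently and uniformly from $\mathcal A$. The law of the sampled states does not depend on them, and a test in $U$ appears in neither dataset. Given the data, the secret at such a test is therefore still uniform, and the learner misses it with probability $1-1/|\mathcal A|$. By averaging, some fixed $\theta$ satisfies

$$
\Delta(\theta)\ge\Big(1-\frac1{|\mathcal A|}\Big)\frac{\gamma}{1-\gamma}\sum_b\ \sum_{x\text{ test in }b}q_b\,\mathbb P(x\in U).\tag{3}
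$$

**Step 3: choice of the test probabilities.** Take $|\mathcal A|=2$ and

$$
q_b=\min\left\{\frac{w_b}{k_b},\ \frac1{2\gamma(1-\gamma)n_b}\right\}.
$$

Every test then has $\mathbb P(x\in U)\ge1-m(x)\ge1/2$. Using (3), then $\gamma\ge1/2$ and $k_b\ge(k_b+2)/3$,

$$
\Delta(\theta)\ge\frac14\sum_b\min\left\{\frac{\gamma w_b}{1-\gamma},\frac{k_b}{2(1-\gamma)^2n_b}\right\}
\ge\frac1{24}\sum_b\min\left\{\frac{w_b}{1-\gamma},\frac{k_b+2}{(1-\gamma)^2n_b}\right\}.
$$

This is the stated bound. ∎

### B.3 Proof of Proposition 3.3

Use the instance of Appendix B.2 with $\gamma=p_1=p_2=1/2$, $S=K=|\mathcal A|=k+2$ and $N_1=N_2=n\ge8k$. Then $n_{\rm c}=2n$ and $n_{\rm d}=n$, and the choice $q_b=4/n_b$ is admissible. Each test in block $b$ has $\mathbb P(x\in U)=(1-1/n_b)^{n_b}$. By (3), every expert-indexed algorithm has an instance with

$$
\Delta(\theta)\ge\frac{k+1}{k+2}\sum_b\frac{4k}{n_b}\Big(1-\frac1{n_b}\Big)^{n_b},
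\qquad\text{whereas}\qquad
\varepsilon_1=\frac1e\sum_b\frac{4(k+2)}{n_b}.
$$

As $n\to\infty$, the ratio of this lower bound to $\varepsilon_1$ tends to $k(k+1)/(k+2)^2$, which is arbitrarily close to 1 for large $k$.

Apply this to MA-BC with its root actions overwritten by those of the experts. The overwriting changes $\hat\pi_1$ only if the root is absent from $\mathcal D_1$, an event of probability $2^{-n}$. It therefore changes each expected return by at most $2\cdot2^{-n}=o(\varepsilon_1)$. The same limiting lower bound thus holds for MA-BC itself. ∎
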